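\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corr}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{exam}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\vt}{\vartheta}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!| #1|\!|\!|}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Oracle backfitting in additive inverse regression\\ with an arbitrary convolution kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bissantz, Dette and Hildebrandt established asymptotic normality of a backfitting estimator in additive inverse regression for mildly ill-posed convolutions and large bandwidths. We construct a backfitting estimator which is asymptotically normal for every integrable convolution kernel, at every point where the component is identifiable. It is asymptotically equivalent to the estimator of an oracle who knows the other components, and its maximal risk is asymptotically at most $1.25$ times the minimax risk. The design is unknown, its marginal distributions are unrestricted, and the errors need only a finite variance. For normal errors we also prove that the minimax risks with and without the oracle have ratio tending to one. Our condition on the dependence between the predictors is necessary and sufficient for the oracle property to hold for all irregular linear functionals.
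\end{abstract}

Keywords: inverse regression; additive models; backfitting; oracle property; minimax risk

Mathematical subject classification: Primary: 62G20; Secondary: 62G08, 62C20

\section{Introduction}\label{sec1}

Suppose that we observe
\begin{equation}\label{model}
Y_k=g(\X_k)+\varepsilon_k\quad(k=1,\dots,N),\qquad g(\mathbf z)=\int_{\R^d}\psi(\mathbf z-\mathbf t)\theta(\mathbf t)\,d\mathbf t,
\end{equation}
where the $\X_k=(X_{k,1},\dots,X_{k,d})^T$ are independent copies of a vector $\X=(X_1,\dots,X_d)^T$ with unknown distribution, and $\psi\in L^1(\R^d)$ is a known kernel with integral one. Blurred images are the standard example of such data. To avoid the curse of dimensionality, the signal is taken to be additive,
\begin{equation}\label{add}
\theta(\mathbf x)=\theta_0+\theta_1(x_1)+\dots+\theta_d(x_d).
\end{equation}
We ask whether inference on $\theta_j(x)$ can be as precise as it is for an oracle who knows all the other components.

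For direct regression this question has a long history [see \cite{MLN}, \cite{HKM}, \cite{Wahl}, \cite{GMW}]. Recently \cite{JMR} proved asymptotic equivalence to a white noise model when the errors are normal and the design density on a cube is bounded away from zero and infinity. In their work the dependence between the predictors enters through a Hilbert--Schmidt operator which is negligible at high frequencies. For additive inverse problems \cite{KM} obtained oracle rates under a global loss, and \cite{HBD} studied estimators for regular grids and for a known design density. Outside the additive model, \cite{BM} give minimax rates for inverse problems with a general random design under source and eigenvalue conditions. \cite{TZ} prove asymptotic normality of linear functionals of kernel ridge regression in Sobolev spaces on compact domains, and identify $1/N$ as the right order of the regularization parameter.

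Our starting point is Theorem 3.1 of \cite{BDH}, which concerns smooth backfitting followed by Fourier inversion with a bandwidth $h$. It states that this estimator is asymptotically normal around its expectation, with bias $o(h^p)$, where $p=s-1$ in the notation of that paper. The theorem has three limitations. First, the kernel must have a finite degree of ill-posedness $\beta_j$, in a sense which excludes both Gaussian blur and motion blur. Second, it requires $N^{1/5}h^{p+1+\beta_j}f_j(1/a_N)\to\infty$, where $f_j$ is the density of $X_j$ and $1/a_N\to\infty$ is a truncation point. The bias bound is then of larger order than the standard deviation, and the optimal rate is out of reach. Third, the upper and lower bounds for the variance, on which the comparison with the oracle rests, differ by the diverging factor $1/f_j(1/a_N)$.

In this paper all three limitations are removed. Section \ref{sec2} defines a different backfitting estimator, in which the convolution is part of every step. In Section \ref{sec3} we show that it is asymptotically normal and equivalent to its oracle version, without any assumption on the Fourier transform of $\psi$ or on the marginal distributions of $\X$ beyond identifiability. We also show that the unknown components do not change the constant in the minimax risk, and that our dependence condition is sharp. The main new tools are a concentration result for covariance operators at regularization level $1/N$, which holds for every design, and a finite sample inequality, given in Section \ref{sec4}, which shows that the Lindeberg condition can be enforced at a negligible cost. Section \ref{sec5} contains the proofs.

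\section{Penalized backfitting in inverse regression}\label{sec2}

Let $\psi_j$ be the $j$th marginal of $\psi$ and $g_j=\psi_j*\theta_j$. Then $g(\mathbf z)=\theta_0+\sum_jg_j(z_j)$, and as usual in backfitting we fix the constants by $\E g_j(X_j)=0$. Smoothness is described by a Hilbert space $\cH_j$ of functions on $\R$ with a bounded reproducing kernel $\cK_j$. We suppose that
\begin{equation}\label{param}
\theta_j=\vt_j-\E(\psi_j*\vt_j)(X_j),\qquad \vt=(\vt_1,\dots,\vt_d)\in\cH=\cH_1\oplus\dots\oplus\cH_d,
\end{equation}
and regard $\cH_j$ as a subspace of $\cH$. Hilbert space norms are denoted by $\|\cdot\|$ and the Euclidean norm by $|\cdot|$. Given a number $\lambda_N>0$, the estimator is obtained in four steps.

\begin{itemize}
\item[(1)] Put $\phi_j(z)=\int\psi_j(z-t)\cK_j(\cdot,t)\,dt\in\cH_j$, so that $(\psi_j*\vt_j)(z)=\ip{\vt_j,\phi_j(z)}$. With $\bar\phi_j=N^{-1}\sum_k\phi_j(X_{k,j})$ define $U_j:\cH_j\to\R^N$ and $U:\cH\to\R^N$ by
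\[
(U_j\vt_j)_k=\ip{\vt_j,\phi_j(X_{k,j})-\bar\phi_j},\qquad U\vt=\sum_jU_j\vt_j .
\]
The $N\times N$ matrices $G_j=U_jU_j^*$ and $G=UU^*=\sum_jG_j$ can be computed from the design points.

\item[(2)] For $\lambda>0$ let $\hat\vt^\lambda$ minimize $|\mathbf Y-\bar Y\mathbf 1-U\vt|^2+N\lambda\|\vt\|^2$, where $\mathbf Y=(Y_1,\dots,Y_N)^T$. It is the limit of the backfitting cycle
\[
\vt_j\ \leftarrow\ U_j^*(G_j+N\lambda)^{-1}\Bigl(\mathbf Y-\bar Y\mathbf 1-\sum_{i\ne j}U_i\vt_i\Bigr),\qquad j=1,\dots,d,
\]
which is the Gauss--Seidel iteration for a positive definite system [see \cite{BHT}].

\item[(3)] Fix $j$ and $x\in\R$, and let $\hat a=\cK_j(\cdot,x)-\bar\phi_j$. The centered value of the $j$th fitted component at $x$ is
\[
\ip{\hat a,\hat\vt^\lambda}=\sum_{k=1}^Nw_k(\lambda)Y_k,\qquad w(\lambda)=(G+N\lambda)^{-1}U\hat a .
\]
Let $\delta_N^2$ be the largest diagonal entry of $G(G+N\lambda_N)^{-1}$. We increase $\lambda$ until no single weight dominates, that is
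\begin{equation}\label{rule}
\hat\lambda=\min\bigl\{\lambda\ge\lambda_N:\ \max_kw_k(\lambda)^2\le\delta_N|w(\lambda)|^2\bigr\},\qquad \hat w=w(\hat\lambda).
\end{equation}
If the set is empty we put $\hat\lambda=\lambda_N$.

\item[(4)] The estimators of the component, of its variance and of the signal are
\begin{equation}\label{est}
\hat\theta_j(x)=\sum_{k=1}^N\hat w_kY_k,\qquad \hat V_{N,j}=\hat\sigma^2|\hat w|^2,\qquad \hat\theta(\mathbf x)=\bar Y+\sum_{j=1}^d\hat\theta_j(x_j),
\end{equation}
where $\hat\sigma^2=N^{-1}|\mathbf Y-\bar Y\mathbf 1-U\hat\vt^{\lambda_N}|^2$.
\end{itemize}

The \emph{oracle estimator} $\hat\theta_j^\circ(x)$ results from the same steps with $d=1$, applied to the pairs $(X_{k,j},\,g_j(X_{k,j})+\varepsilon_k)$.

\begin{rem}
{\rm The procedure involves no density estimate and no truncation point. Step (2) is Tikhonov regularization. The idea of raising a smoothing parameter until the largest weight is small is taken from \cite{NR}, who use it in regression discontinuity designs. Note that $\hat\lambda$ does not depend on the responses.}
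\end{rem}

\section{Asymptotic properties}\label{sec3}

The dimension $d$, the kernel $\psi$ and the distributions of $\X$ and $\varepsilon_1$ are fixed as $N\to\infty$. Let $L_j$ be the Hilbert space of functions $v$ with $\E v(X_j)=0$ and $\E v(X_j)^2<\infty$, and define $T_{ij}:L_j\to L_i$ by $T_{ij}v=\E[v(X_j)\mid X_i=\cdot\,]$. We work under the following conditions. (Labels of the form (A1), (A2), \dots\ refer to \cite{BDH}.)

\begin{itemize}
\item[(B1)] The errors are independent and identically distributed, independent of the design, with mean $0$ and variance $\sigma^2\in(0,\infty)$.
\item[(B2)] Each $\cK_j$ is continuous and $\cH_j$ is a dense subspace of $C_0(\R)$. The number $m_j(\delta)$ of balls of radius $\delta$ needed to cover $\{\cK_j(\cdot,t):t\in\R\}\subset\cH_j$ satisfies $\int_0^1\sqrt{\log m_j(\delta)}\,d\delta<\infty$.
\item[(B3)] The operators $T_{ij}$, $i\neq j$, are compact. If $v_j\in L_j$ and $\sum_jv_j(X_j)=0$ almost surely, then $v_1=\dots=v_d=0$.
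\item[(B4)] $\lambda_N\to0$ and $\liminf N\lambda_N>0$.
\end{itemize}

\begin{rem}\label{remass}
{\rm (a) Write $\Phi_u(\omega)=\int u(t)e^{i\omega t}dt$ and $\|u\|_s^2=(2\pi)^{-1}\int(1+\omega^2)^s|\Phi_u(\omega)|^2d\omega$. Condition (B2) holds for the weighted Sobolev space with norm
\begin{equation}\label{sob}
\|\vt_j\|=\|W\vt_j\|_s,\qquad W(t)=(1+t^2)^{r/2},\qquad s>1/2,\quad r>0.
\end{equation}
Indeed, $t\mapsto\cK_j(\cdot,t)$ is then uniformly H\"older continuous and has norm $O(1/W(t))$, so that $m_j(\delta)$ is bounded by a power of $1/\delta$. The indices may depend on $j$. They play the roles of the smoothness and decay conditions (A6) and (A7), although the two sets of conditions are not nested.

(b) Condition (B3) goes back to \cite{BF}. It is invariant under strictly increasing transformations of the coordinates. Its second part holds if the law of $\X$ is equivalent to the product of its marginals. Its first part holds if there are conditional densities with $\iint f(t_i|t_j)f(t_j|t_i)\,dt_idt_j<\infty$, because $T_{ij}$ is then a Hilbert--Schmidt operator. In particular the first part follows from (A9). Every nondegenerate normal distribution satisfies (B3), whereas a correlated one violates (A9).}
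\end{rem}

The accuracy available to the oracle is measured by one function. Define $A_j:\cH_j\to L_j$ by $A_j\vt_j=\psi_j*\vt_j-\E(\psi_j*\vt_j)(X_j)$, and let $a=\cK_j(\cdot,x)-\E\phi_j(X_j)$. Then $g_j=A_j\vt_j$ and $\theta_j(x)=\ip{a,\vt_j}$. Put
\begin{equation}\label{rho}
\rho^2(\lambda)=\sup_{0\ne u\in\cH_j}\frac{\ip{a,u}^2}{\|u\|^2+\lambda^{-1}\|A_ju\|^2}=\lambda\ip{a,(A_j^*A_j+\lambda)^{-1}a},
\end{equation}
\[
\rho_N=\rho(\lambda_N),\qquad V_{N,j}=\frac{\sigma^2}{N}(\rho^2)'(\lambda_N).
\]
The function $\rho^2$ is a version of the modulus of continuity of \cite{Don}. It is nondecreasing and concave, and it depends on the design only through the law of $X_j$. We call $\theta_j(x)$ \emph{identifiable} if $A_ju=0$ implies $\ip{a,u}=0$, which is equivalent to $\rho(0+)=0$. Without this property not even the oracle has a consistent estimator. For the spaces \eqref{sob} it holds at every $x$ if $X_j$ has support $\R$ and $\Phi_{\psi_j}\ne0$ almost everywhere. By analyticity it also holds if $\psi_j$ is Gaussian and the support of $X_j$ contains an interval.

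In our main result $\E_X$ denotes expectation given the design, $\Rightarrow$ denotes convergence in distribution, and $\Theta(R)=\{(\theta_0,\vt):\theta_0\in\R,\ \max_i\|\vt_i\|\le R\}$ for $R>0$.

\begin{theorem}\label{main}
Let $\psi$ be any integrable kernel with integral one and assume (B1)--(B4). Fix $j$ and $x\in\R$.
\begin{itemize}
\item[(a)] For every $R>0$,
\[
\sup_{\Theta(R)}\E_X\bigl(\hat\theta_j(x)-\hat\theta_j^\circ(x)\bigr)^2=o_P(\rho_N^2),\qquad
\sup_{\Theta(R)}\E_X\bigl(\hat\theta_j(x)-\theta_j(x)\bigr)^2=O_P(\rho_N^2).
\]
If $\lambda_N=\sigma^2/(NR^2)$, the second supremum equals $R^2\rho_N^2(1+o_P(1))$.
\item[(b)] If $\theta_j(x)$ is identifiable, then for every signal of the form \eqref{param}
\[
\hat V_{N,j}^{-1/2}\bigl(\hat\theta_j(x)-\E_X\hat\theta_j(x)\bigr)\Rightarrow\mathcal N(0,1),\qquad \E_X\hat\theta_j(x)=\theta_j(x)+o_P(\rho_N).
\]
\item[(c)] Suppose that
\begin{equation}\label{growth}
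\liminf_{N\to\infty}\rho(\kappa\lambda_N)/\rho(\lambda_N)>1\quad\text{for some }\kappa>1 .
\end{equation}
Then $\theta_j(x)$ is identifiable, $\hat V_{N,j}/V_{N,j}\to1$ in probability, and $V_{N,j}\asymp\rho_N^2/(N\lambda_N)$. If in addition $N\lambda_N$ is bounded, then for every signal of the form \eqref{param}
\begin{equation}\label{clt}
\hat V_{N,j}^{-1/2}\bigl(\hat\theta_j(x)-\theta_j(x)\bigr)\Rightarrow\mathcal N(0,1).
\end{equation}
\end{itemize}
\end{theorem}

For the whole signal no covariance terms are needed in the limit.

\begin{corr}\label{cor}
Assume (B1)--(B3), $\lambda_N\asymp1/N$, and \eqref{growth} for each pair $(j,x_j)$. Then the $d$ statistics in \eqref{clt} are asymptotically independent, and
\[
\Bigl(\sum_{j=1}^d\hat V_{N,j}\Bigr)^{-1/2}\bigl(\hat\theta(\mathbf x)-\theta(\mathbf x)\bigr)\Rightarrow\mathcal N(0,1).
\]
\end{corr}

The next result extends the comparison with the oracle to all estimators, linear or not. Let
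\[
M_N=\inf_T\sup_{\Theta(R)}\E_X(T-\theta_j(x))^2,
\]
and let $M_N^\circ$ be the same quantity when $\theta_0$ and all $\theta_i$, $i\ne j$, are known.

\begin{theorem}\label{minimax}
Assume (B1)--(B3) with normal errors, and let $\lambda_N=\sigma^2/(NR^2)$. For every integrable kernel with integral one and every $x$,
\[
M_N/M_N^\circ\to1\quad\text{in probability},\qquad 0.8+o_P(1)\le \frac{M_N}{R^2\rho_N^2}\le1+o_P(1).
\]
The risk $M_N^\circ(1+o_P(1))$ is attained by an estimator which does not use the law of $\X$.
\end{theorem}

Thus the maximal risk of $\hat\theta_j(x)$ is asymptotically at most $1.25$ times the best risk of the oracle. We now turn to the necessity of (B3). Formula \eqref{rho} defines $\rho$ for any $a\in\cH_j$. Call $a$ \emph{irregular} if $\rho^2(\lambda)/\lambda\to\infty$ as $\lambda\to0$, which means that the oracle cannot reach the rate $N^{-1/2}$. Point evaluations are always irregular (Lemma \ref{pop}). The counterpart of $\rho$ in the additive model is
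\[
\bar\rho^2(\lambda)=\sup_{0\ne u\in\cH}\frac{\ip{a,u_j}^2}{\|u\|^2+\lambda^{-1}\E\bigl(\sum_i(A_iu_i)(X_i)\bigr)^2}.
\]
At $\lambda=\sigma^2/(NR^2)$, the numbers $R^2\bar\rho^2$ and $R^2\rho^2$ are asymptotically the linear minimax risks for $\ip{a,\vt_j}$ over the balls of radius $R$ in $\cH$ and $\cH_j$. This follows from Theorem \ref{finite}(a) and Lemma \ref{conc}, neither of which uses (B3).

\begin{theorem}\label{nec}
Assume (B2). Suppose that each $X_i$ has infinite support and that the zero set of each $\Phi_{\psi_i}$ has empty interior. Then (B3) holds if and only if $\bar\rho(\lambda)/\rho(\lambda)\to1$ as $\lambda\to0$ for every $j$ and every irregular $a\in\cH_j$.
\end{theorem}

Necessity refers to the family of all irregular functionals; we do not claim it for a single point evaluation. Finally we evaluate $\rho$ in two cases. In both of them \eqref{growth} holds, so that \eqref{clt} yields pointwise confidence intervals whose length is of the minimax order.

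\begin{exam}\label{ex}
{\rm Let $\cH_j$ be given by \eqref{sob}, and let $X_j$ have a bounded density $f_j$.

(a) \emph{Mildly ill-posed kernels.} Let $f_j$ be positive and continuous at $x$. Suppose that $\Phi_{\psi_j}$ has no zeros and that $\omega^\beta\Phi_{\psi_j}(\omega)\to c\in\mathbb C\setminus\{0\}$ as $\omega\to+\infty$, where $\beta>0$. Assume one of the following:
\begin{itemize}
\item[(i)] $1/\Phi_{\psi_j}$ is a polynomial, as for the Laplace kernel;
\item[(ii)] for some integer $m\ge1$, the derivatives of $1/\Phi_{\psi_j}$ of orders $1,\dots,m$ are continuous and $o(|\omega|^\beta)$ at infinity, and $1/f_j(t)\le C(1+t^{2m})$.
\end{itemize}
Put
\[
\alpha=\frac{2s-1}{2s+2\beta},\qquad C_{s,\beta}=\frac1{(2s+2\beta)\sin\pi\alpha},\qquad h^{2s+2\beta}=\frac{\lambda W(x)^2}{|c|^2f_j(x)} .
\]
Then, as $\lambda=\lambda_N\to0$,
\begin{equation}\label{mild}
\rho^2(\lambda)\sim\frac{C_{s,\beta}\,h^{2s-1}}{W(x)^2},\qquad V_{N,j}\sim\frac{\alpha\, C_{s,\beta}\,\sigma^2}{|c|^2f_j(x)\,Nh^{2\beta+1}} .
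\end{equation}

(b) \emph{Motion blur.} Let $\psi_j$ be the indicator of $[-\frac12,\frac12]$, whose Fourier transform has infinitely many zeros, and let $\alpha=(2s-1)/(2s+2)$. If $1/f_j(t)\le C(1+|t|)^\gamma$ and $r(1-\alpha)>1+\alpha\gamma/2$, then $\rho^2(\lambda)\asymp\lambda^\alpha$.}
\end{exam}

\begin{rem}
{\rm Example \ref{ex}(a) allows a direct comparison with Theorem 3.1 of \cite{BDH}. The variance in \eqref{mild} contains neither $f_j(1/a_N)$ nor the term $g_j^2$ which is added to $\sigma^2$ there. Condition (B4) says only that $h\to0$ and $\liminf N^{1/2}h^{s+\beta}>0$. With the bias exponent $p=s-1/2$ we obtain \eqref{clt} at the rate $N^{-p/(2p+2\beta+1)}$, while their bandwidth condition forces $h^p\gg N^{-p/(5p+5\beta+5)}$. For $p=\beta=2$ the exponents are $2/9$ and $2/25$. For the Laplace kernel and a normal design our rate is unchanged, whereas their bandwidth condition and (A7) limit $1/h$ to a power of $\log N$. On the other hand, their theorem allows the design density to vary with $N$, a case we do not treat.}
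\end{rem}

\section{Finite sample properties}\label{sec4}

The statements of this section are exact and hold for arbitrary design points and any $\hat a\in\cH$. For $w\in\R^N$ let
\[
J_\lambda(w)=\|\hat a-U^*w\|^2+N\lambda|w|^2,\qquad\hat\rho^2(\lambda)=\min_wJ_\lambda(w).
\]
Put
\[
\Delta_N=\delta_N\Bigl(1+\log\frac{\max_kG_{kk}}{N\lambda_N\delta_N^2}\Bigr),
\]
with $\Delta_N=0$ if $\delta_N=0$. Part (a) below is the classical minimax property of regularization [see \cite{Li}, \cite{Don}]. Part (b) bounds the cost of the rule \eqref{rule}, and is the reason why Theorem \ref{main}(b) needs no condition on the degree of ill-posedness.

\begin{theorem}\label{finite}
\quad
\begin{itemize}
\item[(a)] The vector $w(\lambda)$ minimizes $J_\lambda$. Under (B1) and for $\lambda=\sigma^2/(NR^2)$, it gives the minimax linear estimator of $\ip{\hat a,\vt}$ over $\theta_0\in\R$, $\|\vt\|\le R$, and the minimax linear risk is $R^2\hat\rho^2(\lambda)$.
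\item[(b)] We have $J_{\lambda_N}(\hat w)\le e^{\Delta_N}\hat\rho^2(\lambda_N)$. If $e^{\Delta_N}\hat\rho^2(\lambda_N)<\|\hat a\|^2$, then $\hat w\ne0$ and $\max_k\hat w_k^2\le\delta_N|\hat w|^2$.
\end{itemize}
\end{theorem}

All quantities in part (b) are observable, so the bound on the loss of efficiency and the Lindeberg ratio can be checked for the sample at hand.

\section{Appendix: Proofs}\label{sec5}

Let $Z=(\phi_i(X_i)-\E\phi_i(X_i))_{i=1}^d\in\cH$, let $Z_k$ be the copy built from $\X_k$, and let $\bar Z$ be the mean of the $Z_k$, with $j$th block $\bar Z^{(j)}$. Then
\[
Y_k=\theta_0+\ip{\vt,Z_k}+\varepsilon_k,\qquad (U\vt)_k=\ip{\vt,Z_k-\bar Z},\qquad \hat a=a-\bar Z^{(j)},
\]
and $\|\bar Z\|=O_P(N^{-1/2})$. Define
\[
\Sigma=\E\, Z\otimes Z,\qquad\tilde\Sigma=\frac1N\sum_kZ_k\otimes Z_k,\qquad\hat\Sigma=\tilde\Sigma-\bar Z\otimes\bar Z=\frac1NU^*U .
\]
On $L=L_1\oplus\dots\oplus L_d$ let $\Gamma=(T_{il})_{i,l}$, where $T_{ii}=I$, so that $\ip{v,\Gamma v}=\E(\sum_iv_i(X_i))^2$. With $A=\operatorname{diag}(A_1,\dots,A_d)$ we have $\Sigma=A^*\Gamma A$. The $j$th diagonal block of $\Sigma$ is $\Sigma_j=A_j^*A_j$. It has finite trace, so $A_j$ is compact. The letter $C$ denotes constants which may change from line to line.

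\subsection{Two lemmas}

A direct application of the matrix Bernstein inequality gives the second assertion of the following lemma when $N\lambda_N/\log N\to\infty$ [compare \cite{CW}, Lemma 8]. This excludes the optimal order $\lambda_N\asymp1/N$. We remove the logarithm by grouping the observations according to their leverage.

\begin{lemma}\label{conc}
Assume (B2) and (B4). For every law of $\X$,
\[
\ell_N:=\operatorname{ess\,sup}\ N^{-1}\ip{Z,(\Sigma+\lambda_N)^{-1}Z}\to0 .
\]
Moreover there are random variables $\eta_N=o_P(1)$ such that, for $S=\tilde\Sigma$ and for $S=\hat\Sigma$,
\begin{equation}\label{sandwich}
-\eta_N(\Sigma+\lambda_N)\le S-\Sigma\le\eta_N(\Sigma+\lambda_N).
\end{equation}
\end{lemma}

\noindent\textbf{\emph{Proof.}} Both assertions become weaker when $\lambda_N$ increases, so let $\lambda_N=\tau/N$ with fixed $\tau>0$. The vectors $\phi_j(z)$ and $\E\phi_j(X_j)$ belong to $\|\psi_j\|_{L^1}$ times the closed absolutely convex hull of $\{\cK_j(\cdot,t)\}$. By (B2) this hull is compact, and it lies within distance $\delta$ of a subspace of dimension at most $m_j(\delta)$. Hence $Z$ has compact support, and lies within distance $\delta$ of a fixed subspace of dimension at most $m(\delta)=\sum_jm_j(\delta/C)$.

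The support of $Z$ is orthogonal to $\ker\Sigma$. On this support the continuous functions $z\mapsto\ip{z,(N\Sigma+\tau)^{-1}z}$ therefore decrease to zero, and Dini's theorem gives $\ell_N\to0$.

Let $y=(N\Sigma+\tau)^{-1/2}Z$. For $t>0$ put
\[
n_t=N\,\mathbb P(\|y\|^2>t),\qquad S_t=N\,\E[Z\otimes Z;\ \|y\|^2>t]\le N\Sigma .
\]
Let $\Pi$ be an orthogonal projection of rank at most $q_t=m(\sqrt{\tau t/2})$ with $\|(I-\Pi)Z\|^2\le\tau t/2$. The operator $(S_t+\tau)^{-1}S_t$ is bounded above both by $I$ and by $S_t/\tau$. Using the first bound on the range of $\Pi$ and the second on its complement, we get
\begin{align*}
tn_t\le N\,\E[\|y\|^2;\ \|y\|^2>t]&=\tr\bigl((N\Sigma+\tau)^{-1}S_t\bigr)\le\tr\bigl((S_t+\tau)^{-1}S_t\bigr)\\
&\le q_t+\tau^{-1}\tr\bigl((I-\Pi)S_t\bigr)\le q_t+tn_t/2 .
\end{align*}
Thus $tn_t\le2q_t$, and we obtain a bound which is free of $N$:
\begin{equation}\label{layer}
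N\,\E[\|y\|^2;\ \|y\|^2>t]\le2q_t .
\end{equation}

We use the following inequality [\cite{Tropp}, Theorem 7.3.1 and Corollary 7.3.2]. If $Q_k$ are independent centered symmetric matrices with $\|Q_k\|\le b$ and $\sum_k\E Q_k^2\le V$, then
\[
\E\Bigl\|\sum_kQ_k\Bigr\|\le C\bigl(\sqrt{\|V\|\Lambda}+b\Lambda\bigr),\qquad\Lambda=\log(1+2\tr V/\|V\|).
\]
It extends to trace class operators by compression to an increasing sequence of finite-dimensional subspaces. For $t=2^{-i}$, $i\in\mathbb Z$, let
\[
B_t=N\,\E[y\otimes y;\ t<\|y\|^2\le2t],\qquad D_t=\sum_ky_k\otimes y_k\,\mathbb I\{t<\|y_k\|^2\le2t\}-B_t .
\]
We have $B_t\le I$, and $\tr B_t\le2q_t$ by \eqref{layer}. Take $b=2t$ and $V=2t(B_t+e\otimes e)$ with a unit vector $e$. Then $2t\le\|V\|\le4t$ and $\tr V/\|V\|\le2q_t+1$, so
\[
\E\|D_t\|\le C\bigl(\sqrt{t\log(2+q_t)}+t\log(2+q_t)\bigr).
\]
By the entropy condition in (B2) these bounds are summable over $i\ge0$. Since $D_t=0$ for $t\ge\ell_N$ and $\ell_N\to0$, it follows that $\E\|\sum_tD_t\|\to0$. But
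\[
\sum_tD_t=(\Sigma+\lambda_N)^{-1/2}(\tilde\Sigma-\Sigma)(\Sigma+\lambda_N)^{-1/2},
\]
which proves \eqref{sandwich} for $\tilde\Sigma$. For $\hat\Sigma$ note in addition that $\E\|(\Sigma+\lambda_N)^{-1/2}\bar Z\|^2=\E\|y\|^2\le\ell_N$. \hfill$\Box$

\medskip
The second lemma shows that the dependence between the predictors is negligible. The principle is familiar from direct regression [see \cite{JMR}]. Here it is derived from weak convergence alone, so that no localization in space or frequency is required. For $\lambda>0$ and $a\in\cH_j$ let
\[
\tn{\vt}^2=\|\vt\|^2+\lambda^{-1}\ip{\vt,\Sigma\vt},\qquad u=\lambda(\Sigma+\lambda)^{-1}a\in\cH,\qquad u^\circ=\lambda(\Sigma_j+\lambda)^{-1}a\in\cH_j .
\]
The spectral theorem gives
\begin{equation}\label{ident}
\tn{u}^2=\bar\rho^2,\qquad\tn{u^\circ}^2=\ip{a,u^\circ}=\rho^2,\qquad\lambda^{-1}\|A_ju^\circ\|^2=\lambda(\rho^2)' .
\end{equation}
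As $\lambda\downarrow0$, the ratio $\rho^2/\lambda$ increases to $\sup_{\vt_j}\ip{a,\vt_j}^2/\|A_j\vt_j\|^2$, with $0/0=0$. Hence $a$ is irregular if and only if it is not in the range of $A_j^*$.

\begin{lemma}\label{pop}
Assume (B2).
\begin{itemize}
\item[(a)] The vector $a=\cK_j(\cdot,x)-\E\phi_j(X_j)$ is irregular.
\item[(b)] Under (B3), $\Gamma\ge c_0I$ for some $c_0>0$. If moreover $a$ is irregular, then $v_\lambda=A_ju^\circ/(\rho\sqrt\lambda)$ tends weakly to zero as $\lambda\to0$, and $\tn{u-u^\circ}=o(\rho)$.
\end{itemize}
\end{lemma}

\noindent\textbf{\emph{Proof.}} (a) Choose $u_n\in\cH_j$ within uniform distance $1/n$ of the tent function of height one on $[x-1/n,x+1/n]$. Since $\psi_j$ is integrable, $\psi_j*u_n\to0$ uniformly. Thus $\ip{a,u_n}\to1$ and $\|A_ju_n\|\to0$.

(b) The operator $\Gamma$ is nonnegative and injective, and $\Gamma-I$ is compact. This gives $\Gamma\ge c_0I$. By \eqref{ident} we have $\|v_\lambda\|\le1$, and
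\[
\|A_j^*v_\lambda\|=\sqrt\lambda\,\|a-u^\circ\|/\rho\le\sqrt\lambda\,\|a\|/\rho\to0 .
\]
As $v_\lambda$ belongs to the range of $A_j$, it tends weakly to zero. By compactness $\|T_{ij}v_\lambda\|\to0$ for $i\ne j$. In the inner product belonging to $\tn{\cdot}$, the product of $u-u^\circ$ with $\vt\in\cH$ equals
\[
\ip{a,\vt_j}-\ip{(I+\lambda^{-1}\Sigma_j)u^\circ,\vt_j}-\lambda^{-1}\sum_{i\ne j}\ip{T_{ij}A_ju^\circ,A_i\vt_i}
=-\frac{\rho}{\sqrt\lambda}\sum_{i\ne j}\ip{T_{ij}v_\lambda,A_i\vt_i}.
\]
Since $\sum_i\|A_i\vt_i\|^2\le c_0^{-1}\lambda\tn{\vt}^2$, we conclude that
\[
\tn{u-u^\circ}^2\le c_0^{-1}\rho^2\sum_{i\ne j}\|T_{ij}v_\lambda\|^2=o(\rho^2).\tag*{$\Box$}
\]

\subsection{Proof of Theorem \ref{finite}}

(a) The normal equation of $J_\lambda$ is $(G+N\lambda)w=U\hat a$. Its solution satisfies $\mathbf 1^Tw(\lambda)=0$, because $U^*\mathbf 1=0$. A linear estimator $w^T\mathbf Y$ has bounded risk in $\theta_0$ only if $\mathbf 1^Tw=0$. In that case its maximal risk is $R^2\|\hat a-U^*w\|^2+\sigma^2|w|^2=R^2J_\lambda(w)$.

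(b) If $U\hat a=0$, then $\hat w=0$ and $\hat\rho^2\equiv\|\hat a\|^2$, and there is nothing to prove. Otherwise $\delta_N>0$ and $w(\lambda)\ne0$ for all $\lambda$. Let $\hat\ell(\lambda)$ be the largest diagonal entry of $G(G+N\lambda)^{-1}=U(U^*U+N\lambda)^{-1}U^*$. For $\lambda\ge\lambda_N$,
\[
\hat\ell(\lambda)\le\min\bigl\{\delta_N^2,\ \max_kG_{kk}/(N\lambda)\bigr\},\qquad\text{hence}\qquad\int_{\lambda_N}^\infty\hat\ell(\lambda)\frac{d\lambda}\lambda\le\delta_N\Delta_N .
\]
We have $\hat\rho^2(\lambda)=N\lambda\ip{\hat a,(U^*U+N\lambda)^{-1}\hat a}$ and $w_k(\lambda)=\ip{Z_k-\bar Z,(U^*U+N\lambda)^{-1}\hat a}$. Differentiation and the Cauchy--Schwarz inequality give
\[
(\hat\rho^2)'(\lambda)=N|w(\lambda)|^2,\qquad\max_kw_k(\lambda)^2\le\frac{\hat\ell(\lambda)\hat\rho^2(\lambda)}{N\lambda}.
\]
So wherever the inequality in \eqref{rule} fails,
\[
(\log\hat\rho^2)'(\lambda)\le\frac{\hat\ell(\lambda)}{\delta_N\lambda}.
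\]
Integration over $[\lambda_N,\hat\lambda)$ yields $J_{\lambda_N}(\hat w)\le J_{\hat\lambda}(\hat w)=\hat\rho^2(\hat\lambda)\le e^{\Delta_N}\hat\rho^2(\lambda_N)$. If the set in \eqref{rule} is empty, we may integrate to infinity and obtain $\|\hat a\|^2=\hat\rho^2(\infty)\le e^{\Delta_N}\hat\rho^2(\lambda_N)$. This proves the last assertion. \hfill$\Box$

\subsection{Proof of Theorem \ref{main} and Corollary \ref{cor}}

Let $\lambda=\lambda_N$ and $\tau=N\lambda_N$. By Lemma \ref{pop}(a) and (B4) we have $N\rho_N^2\to\infty$, so $\|\bar Z\|=o_P(\rho_N)$. By Lemma \ref{conc}, $\delta_N^2\le4\ell_N/(1-\eta_N)$ when $\eta_N<1$. Since the $G_{kk}$ are bounded, it follows that
\begin{equation}\label{small}
\delta_N=o_P(1),\qquad\Delta_N=o_P(1).
\end{equation}
Put $w^\circ=\tau^{-1}Uu^\circ$, which depends only on $X_{1,j},\dots,X_{N,j}$, and $\hat b=\hat a-U^*\hat w$. All assertions will be derived from the two statements
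\begin{gather}
\|\hat b-u^\circ\|^2+\tau|\hat w-w^\circ|^2=o_P(\rho_N^2),\label{key}\\
\tau|w^\circ|^2=\lambda(\rho^2)'(\lambda)+o_P(\rho_N^2),\qquad\hat\rho^2(\lambda)=\rho_N^2(1+o_P(1)).\label{var}
\end{gather}

\noindent\textbf{\emph{Proof of \eqref{key} and \eqref{var}.}} By \eqref{sandwich}, for all $\vt\in\cH$,
\begin{equation}\label{norms}
\bigl|\,\|\vt\|^2+\tau^{-1}|U\vt|^2-\tn{\vt}^2\bigr|\le\eta_N\tn{\vt}^2 .
\end{equation}
Let $\hat u=\lambda(\hat\Sigma+\lambda)^{-1}\hat a$. Then $w(\lambda)=\tau^{-1}U\hat u$ and $\hat a-U^*w(\lambda)=\hat u$. Again by \eqref{sandwich}, the operator $(\hat\Sigma+\lambda)^{-1}(\Sigma+\lambda)$ is $I+o_P(1)$ in the operator norm belonging to $\tn{\cdot}$. Also $\tn{\lambda(\Sigma+\lambda)^{-1}z}\le\|z\|$ for every $z$. Therefore
\[
\tn{\hat u-u}\le o_P(1)\tn{u}+O_P(1)\|\bar Z\|,
\]
and Lemma \ref{pop}(b) gives $\tn{\hat u-u^\circ}=o_P(\rho_N)$. Applying \eqref{norms} to $u^\circ$ and $\hat u$, and using \eqref{ident}, we get \eqref{var}. Applying it to $\hat u-u^\circ$ we get \eqref{key} with $(\hat u,w(\lambda))$ in place of $(\hat b,\hat w)$. Finally $J_\lambda$ is quadratic with minimizer $w(\lambda)$, so by Theorem \ref{finite}(b) and \eqref{small}
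\[
\|\hat b-\hat u\|^2+\tau|\hat w-w(\lambda)|^2=J_\lambda(\hat w)-\hat\rho^2(\lambda)\le(e^{\Delta_N}-1)\hat\rho^2(\lambda)=o_P(\rho_N^2).
\]

\noindent\textbf{\emph{Proof of (a).}} Since the weights sum to zero,
\begin{equation}\label{error}
\hat\theta_j(x)-\theta_j(x)=\sum_k\hat w_k\varepsilon_k-\ip{\hat b,\vt}-\ip{\bar Z^{(j)},\vt_j}.
\end{equation}
By \eqref{key} and (B4), this differs from $\sum_kw_k^\circ\varepsilon_k-\ip{u^\circ,\vt_j}$ by a term whose conditional second moment is $o_P(\rho_N^2)$, uniformly over $\Theta(R)$. The case $d=1$ gives the same expansion for $\hat\theta_j^\circ(x)$, with the same $w^\circ$ and $u^\circ$. This proves the first assertion. By \eqref{ident} and \eqref{var}, the maximal conditional second moment of the leading term is
\[
\sigma^2|w^\circ|^2+R^2\|u^\circ\|^2=\frac{\sigma^2}\tau\lambda(\rho^2)'(\lambda)+R^2\bigl(\rho_N^2-\lambda(\rho^2)'(\lambda)\bigr)+o_P(\rho_N^2).
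\]
This is $O_P(\rho_N^2)$, and it equals $R^2\rho_N^2(1+o_P(1))$ if $\tau=\sigma^2/R^2$.

\medskip
\noindent\textbf{\emph{Proof of (b).}} Now $\hat\rho(\lambda)\to0$ and $\|\hat a\|\to\|a\|>0$ in probability. By Theorem \ref{finite}(b), with probability tending to one $\hat w\ne0$ and $\max_k\hat w_k^2/|\hat w|^2\le\delta_N$. On this event the conditional Lindeberg sum of $\sum_k\hat w_k\varepsilon_k/|\hat w|$ at level $t>0$ is at most $\E_X[\varepsilon_1^2;\ \delta_N\varepsilon_1^2>t^2]=o_P(1)$. Hence
\[
\frac{\hat\theta_j(x)-\E_X\hat\theta_j(x)}{\sigma|\hat w|}\Rightarrow\mathcal N(0,1).
\]
With $H=G(G+\tau)^{-1}$, the residual vector in $\hat\sigma^2$ is $\varepsilon+(I-H)U\vt-H\varepsilon-\bar\varepsilon\mathbf 1$. Here $|(I-H)U\vt|^2\le\tau\|\vt\|^2/4=o(N)$ and $\E_X|H\varepsilon|^2\le\sigma^2\tr H\le\sigma^2N\delta_N^2=o_P(N)$. So $\hat\sigma^2\to\sigma^2$ in probability, and the first assertion follows.

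By \eqref{error} and \eqref{key} the conditional bias is $-\ip{u^\circ,\vt_j}+o_P(\rho_N)$. The vectors $u^\circ/\rho_N$ have norm at most one and, by identifiability, are orthogonal to $\ker\Sigma_j$. Moreover $\|\Sigma_ju^\circ\|/\rho_N\le\lambda\|a\|/\rho_N\to0$. Hence they tend weakly to zero, and $\ip{u^\circ,\vt_j}=o(\rho_N)$.

\medskip
\noindent\textbf{\emph{Proof of (c).}} Condition \eqref{growth} is impossible if $\rho(0+)>0$. By concavity,
\[
\frac{\rho^2(\kappa\lambda)-\rho^2(\lambda)}{\kappa-1}\le\lambda(\rho^2)'(\lambda)\le\rho^2(\lambda),
\]
so $\lambda(\rho^2)'(\lambda)\asymp\rho_N^2$ and $V_{N,j}\asymp\rho_N^2/\tau$. Now \eqref{key} and \eqref{var} give $\sigma^2|\hat w|^2=V_{N,j}(1+o_P(1))$. If $\tau$ is bounded, the bias in (b) is $o_P(V_{N,j}^{1/2})$, and \eqref{clt} follows.

\medskip
\noindent\textbf{\emph{Proof of Corollary \ref{cor}.}} Mark the quantities belonging to $(i,x_i)$ by the index $(i)$. For $i\ne j$, \eqref{key}, \eqref{sandwich} and Lemma \ref{pop}(b) yield
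\[
\frac{\tau\,\hat w_{(i)}^T\hat w_{(j)}}{\rho_{(i)}\rho_{(j)}}=\frac{\ip{u^\circ_{(i)},\Sigma u^\circ_{(j)}}}{\lambda\rho_{(i)}\rho_{(j)}}+o_P(1)=\ip{v_{\lambda,(i)},T_{ij}v_{\lambda,(j)}}+o_P(1)=o_P(1).
\]
The vectors $\hat w_{(j)}/|\hat w_{(j)}|$ are thus asymptotically orthonormal, and their largest entries tend to zero in probability. The Lindeberg argument above applies to each of their linear combinations, which gives joint convergence to $\mathcal N(0,I_d)$. The second assertion follows since $\bar Y-\theta_0=O_P(N^{-1/2})$ and $NV_{N,j}\to\infty$. \hfill$\Box$

\subsection{Proof of Theorem \ref{minimax}}

For a bounded operator $F\ge0$ on $\cH$, let $\cR(F)$ be the minimax risk for $\ip{a,\vt_j}$ over $\max_i\|\vt_i\|\le R$ when one observes $B\vt+\xi$. Here $\xi$ is Gaussian white noise and $B^*B=F$; by the polar decomposition the choice of $B$ does not matter. Define $\cR^\circ$ in the same way on $\cH_j$. Estimators may be assumed bounded by $R\|a\|$, and by Jensen's inequality randomization does not help. We have
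\begin{equation}\label{rules}
\cR(F')\le\cR(F)\ \ (F\le F'),\qquad\cR(F)\le t\,\cR(tF)\ \ (t\ge1),\qquad\cR(F)\le e^{\eta dR^2}\cR(F+\eta I)\ \ (\eta>0),
\end{equation}
and likewise for $\cR^\circ$. The first inequality holds because the experiment $F'$ consists of independent experiments $F$ and $F'-F$. For the second, regard an observation from $F$ as one from $tF$ with parameter $\vt/\sqrt t$. For the third, let $T(y,z)$ be an estimator which uses an additional observation $z=\sqrt\eta\,\vt+\xi'$ with law $P_\vt$, and put $T'(y)=\int T(y,z)P_0(dz)$. By the Cauchy--Schwarz inequality
\[
(T'(y)-\ip{a,\vt_j})^2\le\int(T(y,z)-\ip{a,\vt_j})^2P_\vt(dz)\int\Bigl(\frac{dP_0}{dP_\vt}\Bigr)^2dP_\vt ,
\]
and the last factor equals $e^{\eta\|\vt\|^2}$.

\medskip
\noindent\textbf{\emph{Removing the design.}} Given the design, $\mathbf Y-\bar Y\mathbf 1$ is an experiment with $F=N\hat\Sigma/\sigma^2$. The mean $\bar Y$ is independent of it, and is pure noise if $\theta_0=-\ip{\vt,\bar Z}$. Thus $M_N=\cR(N\hat\Sigma/\sigma^2)$. Similarly $M_N^\circ=\cR^\circ(N\tilde\Sigma_j/\sigma^2)$, where $\tilde\Sigma_j$ is the $j$th diagonal block of $\tilde\Sigma$. Since $N\lambda_N/\sigma^2=R^{-2}$, \eqref{sandwich} and \eqref{rules} give, when $\eta_N<1$,
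\[
\frac{e^{-d\eta_N}}{1+\eta_N}\le\frac{M_N}{\cR_N},\ \frac{M_N^\circ}{\cR_N^\circ}\le\frac{e^{d\eta_N}}{1-\eta_N},\qquad\cR_N=\cR\Bigl(\frac{N\Sigma}{\sigma^2}\Bigr),\quad\cR_N^\circ=\cR^\circ\Bigl(\frac{N\Sigma_j}{\sigma^2}\Bigr).
\]
Clearly $M_N^\circ\le M_N$, and the upper bound for $M_N$ follows from Theorem \ref{main}(a). It remains to prove
\begin{equation}\label{remain}
\cR_N^\circ\ge0.8\,R^2\rho_N^2,\qquad\limsup_{N\to\infty}\cR_N/\cR_N^\circ\le1 .
\end{equation}

\noindent\textbf{\emph{Proof of \eqref{remain}.}} Following \cite{Don}, restrict $\vt_j$ to the segment $\{tu^\circ/\|u^\circ\|:|t|\le R\}$. This is the problem of a bounded normal mean, and by \eqref{ident} its linear minimax risk is $R^2\ip{a,u^\circ}^2/\tn{u^\circ}^2=R^2\rho_N^2$. For a bounded normal mean the linear minimax risk is at most $1.25$ times the minimax risk [\cite{DLM}]. This proves the first inequality, and shows that $N\cR_N^\circ\to\infty$.

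For the second inequality let $\epsilon=\sigma/\sqrt N$, and let $A_je_l=s_le_l'$, $s_l>0$, be the singular value decomposition of $A_j$. In the oracle experiment one observes the sequence $s_l\ip{\vt_j,e_l}+\epsilon\xi_l$ with independent standard normal $\xi_l$. In the additive experiment one observes $\Gamma^{1/2}A\vt+\epsilon\xi$. Testing the latter against $\Gamma^{-1/2}e_l'$ produces
\[
y_l=s_l\ip{\vt_j,e_l}+\epsilon\xi_l',\qquad\operatorname{Cov}(\xi_l',\xi_n')=\ip{e_l',\Gamma^{-1}e_n'} .
\]
Fix $\eta>0$. Since $\Gamma^{-1}-I$ is compact, there are $m$ and $C$, independent of $N$, such that this covariance is at most $(1+\eta)I+C\Pi_m$, where $\Pi_m$ projects on the first $m$ coordinates. Add independent Gaussian noise so that the covariance equals this bound. After division by $\sqrt{1+\eta}$, the resulting sequence has the same law as
\[
s_l\ip{\vt_j',e_l}+\epsilon\xi_l,\qquad\vt_j'=\frac{\vt_j+\epsilon\zeta}{\sqrt{1+\eta}},\qquad\zeta=\sqrt C\sum_{l\le m}s_l^{-1}\zeta_le_l,
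\]
with standard normal $\zeta_l$ independent of each other and of the $\xi_l$. Given $\zeta$, this is the oracle experiment with parameter $\vt_j'$. We have $\|\vt_j'\|\le R$ unless $\epsilon\|\zeta\|>(\sqrt{1+\eta}-1)R$, an event whose probability is exponentially small in $N$. Apply a bounded, nearly minimax oracle estimator $T$ to this sequence. From
\[
\sqrt{1+\eta}\,T-\ip{a,\vt_j}=\sqrt{1+\eta}\,(T-\ip{a,\vt_j'})+\epsilon\ip{a,\zeta}
\]
we obtain $\cR_N^{1/2}\le((1+\eta)\cR_N^\circ)^{1/2}+O(N^{-1/2})$. As $N\cR_N^\circ\to\infty$ and $\eta$ is arbitrary, \eqref{remain} follows.

Finally, replacing the target $\ip{a,\vt_j}$ by $\ip{\hat a,\vt_j}$ changes every root mean squared error by at most $R\|\bar Z\|=o_P(\rho_N)$. The intercept being unrestricted, the conditional minimax problem for the new target does not involve the law of $\X$. A nearly minimax estimator for it therefore proves the last assertion. \hfill$\Box$

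\subsection{Proof of Theorem \ref{nec}}

Sufficiency follows from Lemma \ref{pop}(b) and \eqref{ident}. For the converse we first show that $A_i$ has dense range. If $v\in L_i$ is orthogonal to the range, the finite measure $\nu(dz)=v(z)\mathbb P(X_i\in dz)$ annihilates $\psi_i*u$ for all $u\in\cH_i$, and hence for all $u\in C_0(\R)$. So $\Phi_\nu\overline{\Phi_{\psi_i}}=0$. The continuous function $\Phi_\nu$ then vanishes on a dense set, and $v=0$. Consequently, for $a=A_j^*v$ and $\lambda\downarrow0$,
\[
\frac{\rho^2(\lambda)}\lambda\to\|v\|^2,\qquad\frac{\bar\rho^2(\lambda)}\lambda\to D(v):=\sup_{z\in L}\frac{\ip{v,z_j}^2}{\ip{z,\Gamma z}}\in[0,\infty].
\]

Suppose that (B3) fails. We claim that for some $j$ and $c>0$ the set
\[
\mathcal D=\{A_j^*v:\ D(v)>(1+c^2)\|v\|^2\}
\]
is dense in the closure $\mathcal E$ of the range of $A_j^*$. If $\Gamma z=0$ with $z_j\ne0$, then $D(v)=\infty$ whenever $\ip{v,z_j}\ne0$, and the claim is clear. Otherwise some $T_{ij}$, $i\neq j$, is not compact. Then there are unit vectors $e_n\in L_j$ which tend weakly to zero and satisfy $\|T_{ij}e_n\|\ge2c>0$. Given $v_0\in L_j$, fix $t>(1+c)\|v_0\|/c$ and put $v=v_0+te_n$. Then $v\neq0$ and $\|T_{ij}v\|\ge c\|v\|$. The choice $z_j=v$, $z_i=-T_{ij}v$, with all other blocks zero, gives $\ip{z,\Gamma z}=\|v\|^2-\|T_{ij}v\|^2$. Hence $D(v)\ge\|v\|^2/(1-c^2)$. Since $A_j^*$ is compact, $A_j^*v\to A_j^*v_0$ as $n\to\infty$, and the claim follows.

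The sets
\[
\mathcal O_n=\{a\in\mathcal E:\ \bar\rho^2(\lambda)>(1+c^2)\rho^2(\lambda)\text{ for some }\lambda<1/n\}
\]
are open in $\mathcal E$ and contain $\mathcal D$. The space $\mathcal E$ has infinite dimension, because $L_j$ has and $A_j$ has dense range. The range of $A_j^*$ is a countable union of compact sets, and is therefore meagre in $\mathcal E$. By Baire's theorem some $a\in\bigcap_n\mathcal O_n$ lies outside this range. It is irregular and satisfies $\limsup_{\lambda\to0}\bar\rho^2/\rho^2\ge1+c^2$. \hfill$\Box$

\subsection{Proof of the statements in Example \ref{ex}}

We drop the index $j$, write $K_h=h^{-1}K(\cdot/h)$, and regard $g=\psi*\vt-\E(\psi*\vt)(X)$ as a function on $\R$. Note that $\sup|g|\le C\|\vt\|$ and
\begin{equation}\label{freeze}
1/W(t)=1/W(x)+(t-x)n(t),
\end{equation}
where $n$ and all its derivatives are bounded. Multiplication by $n$ is thus bounded in every Sobolev norm.

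\medskip
\noindent\textbf{\emph{Upper bound in (a).}} Let $\Phi_K$ be real, even, smooth, compactly supported and equal to one near the origin. By duality and \eqref{freeze}, the functional $\vt\mapsto\vt(x)-(K_h*\vt)(x)$ has norm at most $\|\delta_0-K_h\|_{-s}/W(x)+C\|tK_h(t)\|_{-s}$, where $\delta_0$ is the Dirac measure. The second term is $O(h^{s+1/2})$. So the squared norm is at most
\[
b_h^2=\frac{h^{2s-1}}{2\pi W(x)^2}\Bigl(\int|\omega|^{-2s}(1-\Phi_K)^2d\omega+o(1)\Bigr).
\]
Define $q_h\in L^1(\R)$ by $\Phi_{q_h}=\Phi_K(h\,\cdot)/\Phi_\psi$. Then $q_h*\psi=K_h$ and $\int q_h=1$, so that
\begin{equation}\label{deconv}
(K_h*\vt)(x)-\E(\psi*\vt)(X)=\int q_h(t)g(x-t)\,dt .
\end{equation}
By dominated convergence of the Fourier transforms, $h^{\beta+1}q_h(h\,\cdot)$ converges in $L^2(\R)$. For small fixed $t_0>0$ this gives
\[
d_h^2:=\int_{|t|\le t_0}\frac{q_h(t)^2}{f(x-t)}dt=\frac{h^{-2\beta-1}}{2\pi|c|^2f(x)}\Bigl(\int|\omega|^{2\beta}\Phi_K^2\,d\omega+o(1)\Bigr).
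\]
The range $|t|\le t_0$ contributes at most $d_h\|A\vt\|$ to \eqref{deconv}. In case (i), $q_h$ is a fixed linear combination of derivatives of $K_h$. Hence $\int_{|t|>t_0}|q_h|$ is smaller than any power of $h$, and the remaining range contributes $o(b_h)\|\vt\|$. In case (ii), Parseval's identity and the Leibniz rule give $\int t^{2m}q_h(t)^2dt=o(h^{-2\beta-1})$, and the remaining range contributes $o(d_h)\|A\vt\|$. In both cases $|\ip{a,\vt}|\le(1+o(1))(b_h\|\vt\|+d_h\|A\vt\|)$, and therefore
\[
\rho^2(\lambda)\le(1+o(1))(b_h^2+\lambda d_h^2)=\frac{(1+o(1))h^{2s-1}}{2\pi W(x)^2}\int\bigl(|\omega|^{-2s}(1-\Phi_K)^2+|\omega|^{2\beta}\Phi_K^2\bigr)d\omega .
\]
Let $\Phi_K$ approach $(1+|\omega|^{2s+2\beta})^{-1}$, modified only near zero and infinity. The integral then tends to
\[
\int\frac{d\omega}{|\omega|^{2s}+|\omega|^{-2\beta}}=2\pi C_{s,\beta}.
\]

\noindent\textbf{\emph{Lower bound in (a).}} Let $\Phi_\chi\neq0$ be real, even, smooth and compactly supported in $\R\setminus\{0\}$. Take $\vt(t)=\chi((t-x)/h)/W(t)$. Then
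\[
\|\vt\|^2\sim\frac{h^{1-2s}}{2\pi}\int|\omega|^{2s}\Phi_\chi^2\,d\omega .
\]
Since $\|\psi*u\|_0\le C\|u\|_{-\beta}$ and $\|t\chi(t/h)\|_{-\beta}=O(h^{\beta+3/2})$, the second term of \eqref{freeze} contributes $O(h^{\beta+3/2})$ to the $L^2$ norm of $\psi*\vt$. Hence $h^{-\beta}(\psi*\vt)(x+h\,\cdot)$ converges in $L^2(\R)$ to a function whose Fourier transform has modulus $|c||\omega|^{-\beta}|\Phi_\chi|/W(x)$. As $f$ is bounded and continuous at $x$,
\[
\lambda^{-1}\|A\vt\|^2\le\lambda^{-1}\E(\psi*\vt)(X)^2\sim\frac{h^{1-2s}}{2\pi}\int|\omega|^{-2\beta}\Phi_\chi^2\,d\omega,\qquad\ip{a,\vt}\to\frac{\chi(0)}{W(x)} .
\]
Inserting this in \eqref{rho} we get
\[
\liminf_{\lambda\to0}\frac{W(x)^2\rho^2(\lambda)}{h^{2s-1}}\ge\frac{(\int\Phi_\chi\,d\omega)^2}{2\pi\int(|\omega|^{2s}+|\omega|^{-2\beta})\Phi_\chi^2\,d\omega}.
\]
The supremum of the right-hand side over $\chi$ is $C_{s,\beta}$. This proves the first relation in \eqref{mild}. Since $\rho^2$ is concave and asymptotic to a multiple of $\lambda^\alpha$, the monotone density theorem gives $\lambda(\rho^2)'\sim\alpha\rho^2$, which is the second relation.

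\medskip
\noindent\textbf{\emph{Proof of (b).}} The same test functions with $h^{2s+2}=\lambda$ give $\rho^2\ge\lambda^\alpha/C$, because $f$ is bounded and $|\Phi_\psi(\omega)|\le C/(1+|\omega|)$. For the upper bound let $\|\vt\|\le1$ and $\int g^2f\le\lambda\le1$. We use the telescoping inversion known from uniform deconvolution [see \cite{GJ}]. Since $g'(t)=\vt(t+\frac12)-\vt(t-\frac12)$ and $\vt$ vanishes at infinity,
\[
\vt(x)=-\sum_{m\ge1}g'(t_m),\qquad t_m=x+m-\tfrac12 .
\]
All derivatives of $1/W$ are $O(1/W)$. So the product of $g'$ with a smooth cut-off function of fixed shape around $t_m$ has norm $\|\cdot\|_s$ at most $Cm^{-r}$. Let $K$ be smooth and supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. For $0<h\le1$ we have $\|\delta_0-K_h\|_{-s}\le Ch^{s-1/2}$, and hence
\[
|g'(t_m)|\le|(g'-K_h*g')(t_m)|+|((K_h)'*g)(t_m)|\le C\bigl(h^{s-1/2}m^{-r}+h^{-3/2}\lambda^{1/2}m^{\gamma/2}\bigr).
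\]
Choose $h^{s+1}=\lambda^{1/2}m^{r+\gamma/2}$ if this number is at most one, and use $|g'(t_m)|\le Cm^{-r}$ otherwise. In either case
\[
|g'(t_m)|\le C\lambda^{\alpha/2}m^{-r(1-\alpha)+\alpha\gamma/2},
\]
and summation gives $|\vt(x)|\le C\lambda^{\alpha/2}$. Finally, the constant $\E(\psi*\vt)(X)$ equals $(\psi*\vt)(t)-g(t)$ for every $t$. Averaging over $t\in[M,M+1]$ with $M=\lambda^{-1/(2r+\gamma)}$ bounds its absolute value by
\[
C\bigl(M^{-r}+\lambda^{1/2}M^{\gamma/2}\bigr)\le C\lambda^{r/(2r+\gamma)}\le C\lambda^{\alpha/2}.
\]
Thus $|\ip{a,\vt}|\le C\lambda^{\alpha/2}$, and $\rho^2(\lambda)\le C\lambda^\alpha$. \hfill$\Box$

\end{document}
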